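\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ampc}{\textsf{AMPC}\xspace}
\newcommand{\mpc}{\textsf{MPC}\xspace}
\newcommand{\lca}{\textsf{LCA}\xspace}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\operatorname{id}}

\title{\bf Adaptive Massively Parallel Coloring\\ by Round-Robin Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $\beta$-partition arranges the nodes of a graph in layers so that no node
has more than $\beta$ neighbors in its own layer and above. Latypov, Maus,
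Pai, and Uitto [PODC'2024] showed that, for arboricity $\alpha$ and
$\beta\ge(2+\eps)\alpha$, a $\beta$-partition with
$O(\log_{\beta/(2\alpha)}n)$ layers can be computed deterministically in
$O(\log_{\beta/(2\alpha)}\beta)$ rounds of Adaptive Massively Parallel
Computation (\ampc). For any constant $\delta>0$, this takes $O(n^\delta)$
space per machine and total space linear in the input plus $O(n^{1+\delta})$.
From this they derived three arboricity-dependent coloring algorithms.

We give a short proof of both the partitioning theorem and the coloring
theorem. To search from a node, we recursively search from all of its
neighbors in round-robin order, and stop once at most $\beta$ of these
searches are unfinished. The layer of the node is the logarithm of the running
time. One inequality shows that these layers are valid, and a second shows
that most searches are fast. The colorings follow from classical distributed
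algorithms and one simulation lemma, with no derandomization.
\end{abstract}

\section{Introduction}

This paper revisits the coloring of sparse graphs in the Adaptive Massively
Parallel Computation (\ampc) model~\cite{BDE19}. The input graph has $n$ nodes
and $m$ edges, and a machine holds $O(n^\delta)$ words for a constant
$\delta\in(0,1)$. In one round, a machine may make $O(n^\delta)$ reads from a
shared store, choosing each read after seeing the earlier answers. A machine
can thus explore a small piece of the graph around a node, and the question is
which piece to explore.

\paragraph{Arboricity.}
A graph has arboricity at most $\alpha$ if it is a union of $\alpha$ forests.
The usual way to color such a graph goes through a \emph{$\beta$-partition}:
an assignment of layers in which each node has at most $\beta$ neighbors whose
layer is at least its own. The number of layers is the \emph{size} of the
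partition. For $\beta\ge(2+\eps)\alpha$, repeatedly peeling off the nodes of
degree at most $\beta$ gives a partition of logarithmic size~\cite{BE10}.

Latypov, Maus, Pai, and Uitto~\cite{LMPU24} showed how to do the work of many
peeling steps in a constant number of \ampc rounds. Their tool is a Local
Computation Algorithm (\lca), which finds the layer of a given node by
querying degrees and entries of adjacency lists. Our contribution is a much
simpler \lca, and with it a short proof of their main results. Throughout,
$\alpha\ge1$ is a given integer upper bound on the arboricity, and hidden
constants depend only on $\delta$.

\bigskip\noindent
\textbf{Contribution 1: An \lca whose running time is its answer.}
A \emph{partial} $\beta$-partition may also use the layer $\infty$, whose
nodes are exempt from the condition.

\begin{lemma}[Partial $\beta$-partitions]\label{lem:lca}
Let $\beta\ge2\alpha$ and $k\ge0$ be integers. On graphs of arboricity at most
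$\alpha$, a deterministic \lca with $O((\beta+1)^{3k+1})$ queries and words of
memory per node computes a partial $\beta$-partition with layers in
$\{0,\dots,3k\}\cup\{\infty\}$, such that at most a $(2\alpha/(\beta+1))^k$
fraction of the nodes has layer $\infty$.
\end{lemma}

The corresponding \lca in \cite[Lemma 4.7]{LMPU24} guarantees consistent
answers only on a large but unknown set of nodes. Here all answers are
consistent, so nothing has to be reconciled afterwards.

\bigskip\noindent
\textbf{Contribution 2: A short proof of the partitioning theorem.}
Applying Lemma~\ref{lem:lca} repeatedly to the nodes of layer $\infty$ gives
the main theorem. We exclude $\beta\ge n$, where one layer suffices.

\begin{theorem}[$\beta$-partitioning; {\cite[Theorem 1.2]{LMPU24}}]
\label{thm:partition}
Let $\delta\in(0,1)$ be a constant and let $2\alpha<\beta<n$. Given a graph of
arboricity at most $\alpha$, a deterministic \ampc algorithm finds a
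$\beta$-partition of size at most $8\log_{\beta/(2\alpha)}n$ in
$O(\log_{\beta/(2\alpha)}\beta)$ rounds, with $O(n^\delta)$ local space and
$O(m+n^{1+\delta})$ total space. For $0<\eps\le1$, this means
\begin{itemize}
\item size $O(\eps^{-1}\log n)$ and $O(\eps^{-1}\log(2\alpha))$ rounds if
$\beta=(2+\eps)\alpha$, and
\item size $O(\eps^{-1}\log_{2\alpha}n)$ and $O(1/\eps)$ rounds if
$\beta=4\alpha^{1+\eps}$.
\end{itemize}
\end{theorem}

The term $m$ is the space for the edges themselves. It is left implicit in
\cite{LMPU24}, where the bound is written as $O(n^{1+\delta})$ although the
remaining edges are rewritten in every round. Since $m\le\alpha n$, the term
can be dropped whenever $\alpha\le n^\delta$.

\bigskip\noindent
\textbf{Contribution 3: One coloring argument for all arboricities.}

\begin{theorem}[Coloring; {\cite[Theorem 1.3]{LMPU24}}]\label{thm:coloring}
Let $\delta\in(0,1)$ be a constant and let $0<\eps\le1$. With $O(n^\delta)$
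local space and $O(m+n^{1+\delta})$ total space, deterministic \ampc
algorithms color any graph of arboricity at most $\alpha$, where $\alpha$ may
depend on $n$, with
\begin{enumerate}
\item $O(\alpha^{2+\eps})$ colors in $O(1/\eps)$ rounds;
\item $O(\alpha^2)$ colors in $O(\log(2\alpha))$ rounds;
\item at most $(2+\eps)\alpha+1$ colors in $O(\eps^{-1}\alpha\log(2\alpha))$
rounds.
\end{enumerate}
\end{theorem}

Constants $\eps>1$ are covered by the case $\eps=1$. For constant $\alpha$ and
$\eps$, all three algorithms take $O(1)$ rounds.

\paragraph{What Becomes Simpler.}
The original proof recovers the exact peeling layer of most nodes. It
maintains a partition of the explored subgraph, uses it to choose forwarding
sets for a coin dropping game, and shows that the coins keep reaching new
nodes of a dependency graph. The partitions found by different nodes are then
merged by a pointwise minimum \cite[Sections 3.4--5]{LMPU24}. The theorem,
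however, does not ask for the peeling layers, and we do not compute them. This
lets us replace all of these steps by a four-line procedure and the three short
lemmas of Section~\ref{sec:lca}.

\paragraph{Large Arboricity.}
When $\beta$ neighbors do not fit on a machine, \cite{LMPU24} switches to a
separate coloring algorithm, obtained by the method of conditional
expectations (Theorem~1.5 there). We neither need nor reprove that auxiliary
result. Each of our coloring steps asks for the smallest integer missing from
a list, which sorting provides. The only algorithms we use as black boxes are
sorting and prefix sums.

\subsection{Related Work}

We know of no proof of Theorem~\ref{thm:partition} other than the original
one. The closest later technique is due to Ghaffari and Grunau~\cite{GG25}, who
obtain orientations of out-degree $O(\alpha\log\log n)$ in
$\operatorname{poly}(\log\log n)$ rounds of the non-adaptive \mpc model,
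partly inspired by an algorithm for forests~\cite{GLMPU23}. They unfold the
neighborhood of a node into a tree, repeatedly prune the $O(\alpha)$ heaviest
subtrees below each tree node, and merge the resulting layerings by a minimum.
Mitrovi\'c, Pan, and Sheu~\cite{MPS26} refine this into a trade-off between
rounds and out-degree. These results do not give the bounds of
Theorem~\ref{thm:partition}. Our search also unfolds the graph into a tree,
and abandoning the $\beta$ slowest children can be seen as an online form of
their pruning.

The averaging in Lemma~\ref{lem:fast} follows the counting idea of
\cite[Lemma 4.9]{LMPU24} and \cite[Lemma 2.4]{GG25}, and the outer loop of
Section~\ref{sec:ampc} is that of~\cite{LMPU24}. Interleaving computations so
as to pay only for the fast ones is an old device, found in Levin's universal
search~\cite{Lev73} and in the work of Even and Shiloach~\cite{ES81}. What we
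believe to be new is its recursive use for peeling, and the observation that
the running times themselves form a partition. An \lca with few queries must
leave some nodes out: orienting all edges of a forest with out-degree $r$
takes $\Omega(\sqrt n/r)$ queries~\cite{MRS24}.

The distributed coloring routines of Section~\ref{sec:coloring} are known. We
use Linial's color reduction~\cite{Lin92} with the polynomial set systems
of~\cite{EFF85}, in the one-sided form of Barenboim and Elkin~\cite{BE10}. We
also use the standard pairwise merging of colorings (see~\cite{GPS88,KW06})
and greedy coloring from the top layer down~\cite{BE10}. Simulating such
routines by collecting out-neighborhoods is the approach of~\cite{LMPU24}.

\subsection{Outline}

Section~\ref{sec:overview} explains the idea and Section~\ref{sec:model} fixes
notation. Lemma~\ref{lem:lca}, Theorem~\ref{thm:partition}, and
Theorem~\ref{thm:coloring} are proved in Sections~\ref{sec:lca},
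\ref{sec:ampc}, and~\ref{sec:coloring}, respectively.

\section{Sublinear \textsf{LCA}: The High Level Idea}\label{sec:overview}

A node can be given a layer once all but $\beta$ of its neighbors have one.
This suggests recursing on the neighbors. The difficulty is that some
recursive calls are very expensive or never return, and we cannot tell in
advance which $\beta$ calls to skip.

\paragraph{Our solution.}
We run all calls at the same speed and stop when at most $\beta$ remain. Each
abandoned call has then cost no more than the slowest completed one. So we pay
at most about $\beta+1$ times what we would have paid had we known which calls
to skip. Over $k$ peeling steps, the average cost grows only to
$(\beta+1)^{2k}$.

\paragraph{Why the answers agree.}
As long as we continue, at least $\beta+1$ calls share our time. A node is
therefore at least $\beta+1$ times slower than each neighbor whose call it
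completes. Hence the logarithm of the running time, to base $\beta+1$, is a
valid layer. Capping the running time bounds both the number of queries and
the number of layers.

\section{Model and Definitions}\label{sec:model}

\subsection{The \textsf{AMPC} model}

A word has $O(\log n)$ bits. In each round, every machine adaptively reads
$O(n^\delta)$ words from the key-value store written in the preceding round,
computes within its $O(n^\delta)$ words of local space, and writes
$O(n^\delta)$ words to the next store~\cite{BDE19}. The total space is the sum
of the local spaces. The model can simulate \mpc round by round, so it
inherits the following primitives.

\begin{fact}[\cite{Goo99,GSZ11}]\label{fact:sort}
Sorting and (segmented) prefix sums on $N\le\operatorname{poly}(n)$ items of
$O(1)$ words each take $O(1)$ rounds deterministically, with $O(n^\delta)$
local space and $O(N+n)$ total space.
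\end{fact}

In particular, $O(1)$ rounds and $O(m+n)$ total space suffice to copy node
labels to the incident edges, to discard edges according to these labels, and
to store the degrees and adjacency lists of what remains. We may also assume
that the identifiers $\id(v)$ are $0,\dots,n-1$. A \emph{query} asks for the
degree of a node or for one entry of its adjacency list, and costs one read.

\subsection{Arboricity and \texorpdfstring{$\beta$}{beta}-Partitions}

\begin{definition}
A map $\lambda\colon V\to\{0,1,\dots\}\cup\{\infty\}$ is a \emph{partial
$\beta$-partition} of $G=(V,E)$ if each node $v$ with $\lambda(v)<\infty$ has
at most $\beta$ neighbors $u$ with $\lambda(u)\ge\lambda(v)$. It is a
\emph{$\beta$-partition} if all of its values are finite.
\end{definition}

Rounding $\beta$ down does not change this notion. Unless stated otherwise,
$\beta\ge2\alpha$ is an integer from now on, and we write
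\[
b=\beta+1,\qquad \rho=\frac{b}{2\alpha}>1 .
\]

\begin{fact}[\cite{BE10}]\label{fact:peel}
In any subgraph of a graph of arboricity at most $\alpha$, at most a $1/\rho$
fraction of the nodes has degree greater than $\beta$.
\end{fact}

\begin{proof}
A subgraph with $N$ nodes has degree sum at most $2\alpha N$, so at most
$2\alpha N/b$ of its nodes have degree at least $b$.
\end{proof}

\section{An \textsf{LCA} for Partial \texorpdfstring{$\beta$}{beta}-partition}
\label{sec:lca}

\subsection{The Round-Robin Search}

A \emph{search at $v$} is the process in Algorithm~\ref{alg:search}. It is
advanced one \emph{tick} at a time and is suspended between ticks. For each
neighbor $u$ of $v$ it has a private \emph{child}, which is a search at $u$.
The child is created, and the name of $u$ is queried, only when the child
receives its first tick. Searches share nothing, and many of them may be
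located at the same node.

\begin{algorithm}[ht]
\caption{A search at node $v$.}\label{alg:search}
\begin{algorithmic}[1]
\State \textbf{Tick:} query $\deg(v)$. All neighbors of $v$ are \emph{open}.
\While{more than $\beta$ neighbors of $v$ are open}
  \For{each open neighbor $u$, in adjacency-list order}
    \State \textbf{Tick:} advance the child at $u$ by one tick; if it halts,
    $u$ is no longer open.
  \EndFor
\EndWhile
\end{algorithmic}
\end{algorithm}

One iteration of the while loop is a \emph{sweep}. The loop condition is
tested only between sweeps and costs no tick, so a search halts with its last
tick and its parent notices at once.

\begin{lemma}[Query complexity]\label{lem:cost}
Searches are well defined, and all searches at the same node behave
identically. The first $T$ ticks of a search take at most $2T$ queries and
$O(T)$ words of memory.
\end{lemma}

\begin{proof}
A search does not pass on its first tick. So for $j\ge2$, its $j$th tick is the
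$i$th tick of a child for some $i<j$. By induction on $j$, the $j$th tick (if
there is one) is well defined, is determined by the node of the search, and is
handed down until it becomes the first tick of exactly one new search.
Starting that search takes at most two queries, for its node and its degree. A
started search occupies $O(1)$ words: its node, degree, number of open
neighbors, position in the sweep, halting flag, and pointers to its parent,
first child, and next sibling.
\end{proof}

\subsection{Search Analysis}

Let $t(v)\ge1$ be the number of ticks and $s(v)\ge0$ the number of sweeps of a
search at $v$ that is run until it halts. Both are $\infty$ if it never halts.
After $j$ sweeps, the child at $u$ has received $\min\{t(u),j\}$ ticks, and
$u$ is open exactly if $t(u)>j$. Hence $s(v)$ is the least $j\ge0$ such that
at most $\beta$ neighbors have $t(u)>j$, and
\begin{equation}\label{eq:time}
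t(v)=1+\sum_{u\in N(v)}\min\{t(u),s(v)\}.
\end{equation}

\begin{lemma}[Two inequalities]\label{lem:two}
Let $v$ be a node.
\begin{itemize}
\item[(i)] If $t(v)<\infty$, then $t(v)>b\cdot t(u)$ for all but at most
$\beta$ neighbors $u$ of $v$.
\item[(ii)] If $A\subseteq N(v)$ and $|N(v)\setminus A|\le\beta$, then
$t(v)\le1+b\sum_{u\in A}t(u)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Every sweep has at least $b$ ticks, so $t(v)>b\cdot s(v)$. All but at most
$\beta$ neighbors have $t(u)\le s(v)$.

(ii) Let $\sigma=\sum_{u\in A}t(u)$, which we may assume to be finite. Only
neighbors outside $A$ can have $t(u)>\sigma$, so $s(v)\le\sigma$. In
\eqref{eq:time}, the nodes of $A$ contribute at most $\sigma$ together, and
each of the at most $\beta$ others contributes at most $\sigma$.
\end{proof}

\begin{lemma}[Most searches are fast]\label{lem:fast}
In an $n$-node graph of arboricity at most $\alpha$, and for every integer
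$k\ge0$, at most $n\rho^{-k}$ nodes have $t(v)\ge b^{3k+1}$.
\end{lemma}

\begin{proof}
For the analysis only, peel the graph: in each step $i=0,1,\dots$, delete all
nodes whose current degree is at most $\beta$. Let $U_i$ be the set of nodes
deleted in steps $0,\dots,i$, and let $W_i=\sum_{v\in U_i}t(v)$. Nodes of
$U_0$ have $t(v)=1$, so $W_0\le n$.

Let $A(v)$ be the set of neighbors of $v$ deleted strictly before $v$. Then
$|N(v)\setminus A(v)|\le\beta$. Moreover, a node $u$ lies in $A(v)$ for at
most $\beta$ nodes $v$, since these are all still present when $u$ is deleted.
Summing Lemma~\ref{lem:two}(ii) over $v\in U_i$ gives, for $i\ge1$,
\[
W_i\le n+b\beta\,W_{i-1}.
\]
As $1+b\beta\le b^2$, induction yields $W_k\le nb^{2k}$. So at most
$n/b^{k+1}$ nodes of $U_k$ have $t(v)\ge b^{3k+1}$. By Fact~\ref{fact:peel},
at most $n/\rho^{k+1}$ nodes lie outside $U_k$. Using $\rho\le b$ and
$2\alpha+1\le b$, the total is at most
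\[
\frac{n}{b^{k+1}}+\frac{n}{\rho^{k+1}}
\le\frac{n}{\rho^k}\Big(\frac1b+\frac{2\alpha}{b}\Big)
\le\frac{n}{\rho^k}.\qedhere
\]
\end{proof}

\subsection{The \textsf{LCA}}

\begin{proof}[Proof of Lemma~\ref{lem:lca}]
Given $v$, run a search at $v$ for at most $b^{3k+1}-1$ ticks and answer
\[
\lambda(v)=
\begin{cases}
\lfloor\log_b t(v)\rfloor & \text{if the search has halted,}\\
\infty & \text{otherwise.}
\end{cases}
\]
Finite answers lie in $\{0,\dots,3k\}$. If $\lambda(v)<\infty$, then by
Lemma~\ref{lem:two}(i) all but at most $\beta$ neighbors $u$ have
$t(u)<t(v)/b$. Their searches also halt within the limit, and
$\lambda(u)\le\lambda(v)-1$. Thus $\lambda$ is a partial $\beta$-partition.
Lemma~\ref{lem:cost} bounds the queries and the memory, and
Lemma~\ref{lem:fast} bounds the number of answers $\infty$.
\end{proof}

\section{\texorpdfstring{$\beta$}{beta}-partition in \textsf{AMPC}}
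\label{sec:ampc}

\begin{proof}[Proof of Theorem~\ref{thm:partition}]
Round $\beta$ down, so that $2\alpha<b\le n$, and set
$k=\max\{1,\lfloor(\delta/4)\log_b n\rfloor\}$. Then
\begin{equation}\label{eq:k}
(\delta/8)\log_b n\le k\le\log_b n\le\log_\rho n .
\end{equation}
We work in phases $j=0,1,\dots$. Each phase computes a partial
$\beta$-partition $\lambda_j$ of the remaining graph that has finite layers in
$\{0,\dots,3k\}$ and leaves at most a $\rho^{-k}$ fraction of the nodes at
$\infty$.
\begin{itemize}
\item If $b^4\le n^\delta$, each node gets a machine that runs the \lca of
Lemma~\ref{lem:lca}. This takes one round, because
$b^{3k+1}\le b^{4k}\le n^\delta$.
\item Otherwise $k=1$. By Fact~\ref{fact:peel}, it is enough to give layer $0$
to the nodes of degree at most $\beta$ and layer $\infty$ to the rest.
\end{itemize}
Each node with $\lambda_j(v)<\infty$ receives the final layer
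$4kj+\lambda_j(v)$ and is deleted, and we rebuild the adjacency lists using
Fact~\ref{fact:sort}. A phase takes $O(1)$ rounds, $O(n^\delta)$ local space,
and $O(m+n^{1+\delta})$ total space.

Suppose that $v$ is deleted in phase $j$. Nodes deleted in earlier phases have
smaller final layers. So a neighbor $u$ whose final layer is at least that of
$v$ is present in phase $j$ and has $\lambda_j(u)\ge\lambda_j(v)$. There are
at most $\beta$ such neighbors, as required.

No node remains after $p=\lfloor(\log_\rho n)/k\rfloor+1$ phases, since
$n\rho^{-kp}<1$. By \eqref{eq:k},
\[
p\le\frac{2\log_\rho n}{k}\le\frac{16}{\delta}\log_\rho b ,
\]
and all final layers are less than $4kp\le8\log_\rho n$. The unrounded $\beta$
satisfies $\rho>\beta/(2\alpha)$ and $b\le\beta^2$, which gives the stated
bounds. The first special case follows from $\log(1+\eps/2)=\Omega(\eps)$. In
the second, $\beta/(2\alpha)\ge(2\alpha)^\eps$ and $\beta\le(2\alpha)^2$.
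\end{proof}

\begin{remark}[Unknown arboricity]
The algorithm uses $\beta$ but not $\alpha$, and its output is a
$\beta$-partition whenever it finishes. If the true arboricity $\alpha$ is
unknown, the two special cases can therefore be obtained by guessing, as in
\cite[Lemma 5.1]{LMPU24}, with $O(\eps^{-1}\log n)$ times the total space. Try
all $a=\lfloor(1+\eps/5)^i\rfloor\le2n$ in parallel, with
$\beta=(2+\eps/2)a$ or $\beta=4a^{1+\eps}$, respectively. Allow each guess the
$p$ phases that would suffice for arboricity $a$, and keep the smallest guess
that finishes. Some guess in $[\alpha,(1+\eps/5)\alpha]$ finishes, and we need
not wait for larger ones. This gives $\beta\le(2+\eps)\alpha$ or
$\beta=O(\alpha^{1+\eps})$ within the stated number of rounds. The size bounds
also persist. In the second case this is because a graph with a
$\beta$-partition is a union of at most $\beta$ forests, so that
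$\alpha\le(2a)^2$.
\end{remark}

\section{Coloring Graphs in \textsf{AMPC}}\label{sec:coloring}

We assume $\beta<n$, since otherwise the identifiers already form a coloring
with at most $\beta$ colors. Fix a $\beta$-partition $\lambda$ with layers in
$\{0,\dots,L-1\}$, and let
\[
N^+(v)=\{u\in N(v):\lambda(u)\ge\lambda(v)\}.
\]
Then $|N^+(v)|\le\beta$, and every edge $uv$ has $u\in N^+(v)$ or
$v\in N^+(u)$.

\subsection{Simulating Greedy Steps}

Each node keeps a state of $O(1)$ words, including its identifier and layer.
In a \emph{greedy step of width $d$}, each $u\in N^+(v)$ forbids at most $d$
nonnegative integers for $v$, which are determined by the states of $u$ and
$v$. Every node $v$ then finds its smallest nonnegative integer that is not
forbidden, and may use it to update its state.

\begin{lemma}\label{lem:simulate}
Suppose that $b\le n^\delta$ or that all widths are $O(1)$. Then $R$ greedy
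steps take $O(1+R/\log_b n)$ rounds, with $O(n^\delta)$ local space and
$O(m+n^{1+\delta})$ total space.
\end{lemma}

\begin{proof}
Build the lists $N^+(v)$ using Fact~\ref{fact:sort}. If $b\le n^\delta$, let
$r=\lfloor\delta\log_b n\rfloor\ge(\delta/2)\log_b n$. The state of $v$ after
$r$ more steps is determined by the current states along the walks of length
at most $r$ that start at $v$ and follow these lists. There are at most
$1+\beta+\dots+\beta^r\le b^r\le n^\delta$ such walks. So with one machine per
node we can perform $r$ steps per round.

If $b>n^\delta$, then $\log_b n<1/\delta$ and we can afford $O(1)$ rounds per
step. List the $O(m)$ pairs $(v,x)$ such that $x$ is forbidden for $v$, add
$(v,-1)$ for every $v$, sort, and remove duplicates. The value sought by $v$
is $x+1$, where $(v,x)$ is its first pair not followed by $(v,x+1)$. All of
this takes $O(1)$ rounds by Fact~\ref{fact:sort}.
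\end{proof}

\subsection{\texorpdfstring{An $O(\alpha^{2+\eps})$-coloring and an
$O(\alpha^2)$-coloring}{Nearly Quadratic and Quadratic Colorings}}

\begin{proof}[Proof of Theorem~\ref{thm:coloring}, parts 1 and 2]
We turn the partition into an $O(\beta^2)$-coloring in $O(1)$ rounds, using
Linial's reduction. Suppose we have a proper coloring with at most $\beta^d$
colors. Take a prime $q$ with $d\beta<q\le2d\beta$, and identify the colors
with distinct polynomials of degree at most $d$ over
$\mathbb F_q=\{0,\dots,q-1\}$. Let $f_v$ be the polynomial of $v$. Each
$u\in N^+(v)$ forbids the at most $d$ points where $f_u$ and $f_v$ agree. The
smallest value $x$ that is not forbidden satisfies $x\le d\beta<q$, and $v$
takes the new color $(x,f_v(x))$. If $u\in N^+(v)$ chooses the same $x$, then
$f_u(x)\ne f_v(x)$. So one greedy step of width $d$ gives a proper coloring
with at most $(2d\beta)^2$ colors.

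For $d\ge13$ we have $4d^2\le2^{d-3}\le\beta^{d-3}$, and hence
$(2d\beta)^2\le\beta^{d-1}$. Starting from the identifiers, we can therefore
apply the step for $d=D,D-1,\dots,12$, where
$D=\max\{12,\lceil\log_\beta n\rceil\}$. This leaves at most $(24\beta)^2$
colors. The number of steps and their widths are at most $D=O(\log_b n)$,
which is $O(1)$ if $b>n^\delta$. Thus Lemma~\ref{lem:simulate} applies and
gives $O(1)$ rounds.

For part~1, compute the partition by Theorem~\ref{thm:partition} with
parameter $4\alpha^{1+\eps/2}$. For part~2, use parameter $3\alpha$.
\end{proof}

\subsection{\texorpdfstring{A $((2+\eps)\alpha+1)$-coloring}{A Linear
Coloring}}

\begin{proof}[Proof of Theorem~\ref{thm:coloring}, part 3]
Apply Theorem~\ref{thm:partition} with parameter $(2+\eps)\alpha$, so that
$b\le(2+\eps)\alpha+1$ and $L=O(\eps^{-1}\log n)$.

We use the following \emph{pass} repeatedly. Let $H$ be a spanning subgraph
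whose edges can be recognized from the states of their endpoints. Let
$\pi\colon V\to\{0,\dots,K-1\}$ be a proper coloring of $H$ such that
$u\in N^+(v)$ for every edge $uv$ of $H$ with $\pi(u)>\pi(v)$. In decreasing
order of $\pi$, each node takes the smallest color not taken by an
$H$-neighbor with larger $\pi$. It has at most $\beta$ such neighbors. So $K$
greedy steps of width $1$ color $H$ properly with the colors $0,\dots,b-1$.

Let $H_j$ consist of the edges whose endpoints have the same layer and the
same value of $\lfloor\id(\cdot)/2^j\rfloor$. We compute a proper $b$-coloring
$c_j$ of $H_j$ for $j=0,\dots,J$, where $J=\lceil\log_2 n\rceil$. The graph
$H_0$ has no edges, so let $c_0=0$. Given $c_j$, set
\[
\pi(v)=2c_j(v)+\big(\lfloor\id(v)/2^j\rfloor\bmod2\big).
\]
This is proper on $H_{j+1}$, since an edge of $H_{j+1}$ whose endpoints agree
in the last term belongs to $H_j$. All edges of $H_{j+1}$ lie within layers,
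so a pass with $K=2b$ yields $c_{j+1}$.

The graph $H_J$ contains every edge that lies within a layer. Hence
$\pi(v)=b\lambda(v)+c_J(v)$ is proper on $G$, and $\pi(u)>\pi(v)$ implies
$\lambda(u)\ge\lambda(v)$. A final pass with $H=G$ and $K=bL$ colors $G$ with
$b$ colors. Altogether we have used $b(2J+L)=O(\eps^{-1}b\log n)$ greedy steps
of width $1$. By Lemma~\ref{lem:simulate} they take
$O(\eps^{-1}b\log b)=O(\eps^{-1}\alpha\log(2\alpha))$ rounds, and this bound
also covers the computation of the partition.
\end{proof}

\end{document}
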